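\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{\bf Entrywise Inference For Sparse Noisy Matrix Completion With A Bounded Number Of Observations Per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct confidence intervals for a single entry of a partially observed $n\times m$ matrix whose mean is the sum of $d$ covariate effects and a latent component of rank $r$. Both $r$ and $d$ may be proportional to the number of observed entries in a row. At a constant noise level, an entry then cannot in general be estimated consistently, and the linear expansions behind existing intervals are unavailable. Our estimator attaches a random complex multiplier to each observation, which cancels the bias caused by the sampling and the noise to all orders. We prove that the studentized estimator is asymptotically standard normal for a fixed matrix, under noise with unknown and unequal distributions. We assume that $m\asymp n$, that the factors are strong, and that incoherence and Lyapunov conditions hold. The observation probabilities are known or accurately estimated and have a common order $p$, with $(\log n)^D/n\le p\le(\log n)^{-D}$ for a constant $D$. For entries of bounded mean square in each row and column, $np\ge C(r+d)$ then suffices, with no logarithmic factor, provided that $(r+d)^2p\le n/(\log n)^D$. This last restriction is removed for i.i.d.\ sub-Gaussian factors with $r\ge\log n$ and $d=O(r)$. In that model the intervals are valid conditionally on the factors, and their length has order $\sqrt{r/(np)}$, which cannot be improved.
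\end{abstract}

\section{Introduction}\label{sec:intro}

In a recommender system, a typical user rates a few dozen or a few hundred items, and fitted models often use a comparable number of latent factors and user characteristics. The data matrix is very large, but there are only a few observations for each unknown parameter. The error of a predicted rating is then a fixed fraction of the spread of the ratings, and a statement of its uncertainty is especially useful.

We study this problem in the model of Ma, Niu, Zhang and Zhu \cite{MNZZ},
\begin{equation}\label{eq:model}
Y=\Theta+\eps,\qquad \Theta=X\beta'+\Gamma ,
\end{equation}
where $X\in\RR^{n\times d}$ contains observed row features, $\beta\in\RR^{m\times d}$ is unknown, and $\Gamma$ has rank $r$. Each entry of $Y$ is observed with a probability of order $p$ that may depend on the features. Estimation with such side information is also studied in \cite{Mao,ACY}. It is shown in \cite{MNZZ} that a few rounds of least squares give asymptotically normal estimators when $r$ and $d$ are fixed and, for $m\asymp n$, $p$ is polynomially larger than $n^{-1/2}$. A growing number of factors is left open there. Our goal is valid inference for an entry $\Theta_{ij}$ when $r$ and $d$ grow at the rate $np$, the fastest that a count of the parameters permits.

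Without covariates, entrywise normality has been established for debiased estimators \cite{CFMY,XY} and for iterated principal components \cite{JMS}. Slowly growing ranks are allowed in \cite{CFMY,XY,CHLZ,CKL}. These results show that the estimator equals the truth, plus a linear function of the noise, plus a negligible remainder. For this they need the number of observations per parameter to diverge. In \cite{CFMY}, for example, $np$ must exceed a superlinear power of $r$ times a power of $\log n$. Sample sizes linear in $r$ are known to suffice for other purposes. Noiseless recovery is possible from order $rn\log n$ entries \cite{Hariri,YanEtAl}. The Bayes risk at a bounded number of observations per parameter has been derived by the replica method for sparse sampling \cite{Cav}, and rigorously for matrix sensing \cite{XMZK}. Conformal methods \cite{GBM} give coverage on average over the missing entries. To our knowledge, no published result gives an asymptotically exact interval for a prescribed entry of a fixed matrix when $r\asymp np$.

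The obstacle is bias. When $r\asymp np$, the error of the inverse-probability-weighted data matrix is, in spectral norm, a constant fraction of the smallest singular value of $\Gamma$. The higher-order terms of a perturbation expansion are then comparable to the linear term. Their means depend on the unknown matrix and on the unknown noise variances, and there is no consistent pilot estimator with which to evaluate them.

We remove these means without estimating them. Each observation is multiplied by an independent complex random variable $\omega$ with
\begin{equation}\label{eq:omega}
E\omega=1,\qquad E\omega^q=0\quad\text{for every integer }q\ge2,
\end{equation}
and the estimator is chosen to be a holomorphic function of the multiplied data. By \eqref{eq:omega}, the mean of each term of its expansion is exactly what it would be for a complete and noiseless matrix. The resulting studentized estimator is asymptotically normal once $np$ exceeds a constant multiple of $r+d$, under the sparsity, factor strength and incoherence conditions of Section \ref{sec:theory}. Theorem \ref{thm:main} treats fixed matrices and, when $r\asymp np$, covers ranks from a power of $\log n$ up to nearly $n^{2/3}$. Theorem \ref{thm:factor} treats i.i.d.\ factors and reaches nearly $n$. Theorem \ref{thm:lower} shows that the order of the interval length is optimal. We do not claim that its constant is optimal, and our estimator is not the least squares estimator of \cite{MNZZ}.

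Several ingredients have precedents. The identity that expresses one entry through the rest of the matrix underlies bi-cross-validation \cite{OP}. Imaginary noise is used to correct for measurement error of known variance in \cite{SC}. The closest idea is the use of asymmetric matrices with independent entries to reduce the bias of eigenvalues and eigenvectors, developed for small rank in \cite{CCF} and for very sparse completion in \cite{BCN}. Lemma \ref{lem:deloc} adapts the leave-one-out argument of \cite{AFWZ}, and our variance estimator has the form used in two-way clustering \cite{CGM}. What is new here is the cancellation \eqref{eq:omega} at all orders, and its use for inference when the rank is proportional to $np$.

Section \ref{sec:est} defines the estimator, Section \ref{sec:theory} states the theory, and Section \ref{sec:rank} treats an unknown rank. Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

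\medskip
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$, $\|\cdot\|_\infty$ for entrywise norms. The $r$-th largest singular value is $s_r(\cdot)$, the Moore--Penrose inverse is $(\cdot)^+$, and $\circ$ is the entrywise product. A prime denotes transposition \emph{without} complex conjugation. Throughout,
\[
k=r+d,\qquad \ell=k/n,\qquad \lambda=\log n ,
\]
and limits are taken as $n\to\infty$.

\section{Model and Estimation}\label{sec:est}

\subsection{The Model}

In \eqref{eq:model}, the matrices $X$, $\beta$ and $\Gamma$ are nonrandom, with $r\ge1$ and $d\ge0$. The entry $Y_{ab}$ is observed when $\xi_{ab}=1$, and $P(\xi_{ab}=1)=\pi_{ab}$. We fix a target position $(i,j)$. Let $A$ be $\Theta$ with row $i$ and column $j$ deleted. Let $\theta_R\in\RR^{m-1}$ and $\theta_C\in\RR^{n-1}$ be the rest of row $i$ and of column $j$. With $X_-$ denoting $X$ without row $i$, put
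\begin{gather*}
H=X_-(X_-'X_-)^{-1}X_-',\qquad Q=I-H,\\
h=X_-(X_-'X_-)^{-1}X_i,\qquad u_*=\theta_R-A'h .
\end{gather*}
When $d=0$ we take $H=0$ and $h=0$. If $QA$ has rank $r$, then
\begin{equation}\label{eq:identity}
\Theta_{ij}=h'\theta_C+u_*'(QA)^+\theta_C .
\end{equation}
To see this, write $\Gamma=LF'$ with $r$ columns in each factor, and let $L_-$ and $F_-$ omit rows $i$ and $j$, respectively. Then $u_*=F_-(L_i-L_-'h)$, $(QA)^+\theta_C=F_-(F_-'F_-)^{-1}F_j$ and $h'\theta_C=X_i'\beta_j+h'L_-F_j$, which gives \eqref{eq:identity}. We also define
\[
f_0=(QA)^+\theta_C,\qquad g_0=h+(QA)^{+\prime}u_* .
\]
These are the weights that least squares would use to predict column $j$ from $F$, and row $i$ from $(X,L)$, if the factors were known.

\subsection{The Estimation Procedure}

For a complex $(n-1)\times(m-1)$ matrix $W$, put $S=QW$. Let $R$ be the inverse of $SS'$ on the invariant subspace of its $r$ eigenvalues of largest modulus, and zero on the complementary invariant subspace. Define
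\[
K(W)=S'R,
\]
and set $K(W)=0$ if this is not well defined. For real $W$, $K(W)$ is the pseudo-inverse of the best rank-$r$ approximation of $QW$, so $K(A)=(QA)^+$. Since no conjugation is involved, $K$ is holomorphic near $A$.

Let $\omega=2e^{\mathrm i\vartheta}$, where the angle $\vartheta$ has density proportional to $1+\cos\vartheta$. This variable satisfies \eqref{eq:omega}. Let $\hat\pi_{ab}$ estimate $\pi_{ab}$. For $t=1,\dots,T$, draw independent copies $\omega^{(t)}_{ab}$ of $\omega$ and form
\[
W^{(t)}_{ab}=\omega^{(t)}_{ab}\,\xi_{ab}Y_{ab}/\hat\pi_{ab},\qquad a\ne i,\ b\ne j .
\]
Average over the draws to obtain
\[
\bar K=\frac1T\sum_{t=1}^T\re K(W^{(t)}),\qquad
\bar h=h-\frac1T\sum_{t=1}^T\re\{K(W^{(t)})'W^{(t)\prime}h\}.
\]
Row $i$ and column $j$ enter without multipliers, through $y_b=\xi_{ib}Y_{ib}/\hat\pi_{ib}$ for $b\ne j$ and $x_a=\xi_{aj}Y_{aj}/\hat\pi_{aj}$ for $a\ne i$. The estimator and its variance estimator are
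\begin{align}
\hat\Theta_{ij}&=\bar h'x+y'\bar Kx,\label{eq:est}\\
\hat V&=\sum_by_b^2(\bar Kx)_b^2+\sum_ax_a^2(\bar h+\bar K'y)_a^2-\sum_{a,b}y_b^2x_a^2\bar K_{ba}^2 .\label{eq:var}
\end{align}
The interval is $I_{ij}=\hat\Theta_{ij}\pm z_{1-\alpha/2}\max(\hat V,0)^{1/2}$, where $z_{1-\alpha/2}$ is the standard normal quantile. Each draw requires one partial eigendecomposition. Any $1\le T\le n$ is allowed below.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

Let $\nu^2$ be the largest row or column sum of the matrix $(EY_{ab}^2/\pi_{ab})_{a\ne i,b\ne j}$. In the following assumption, $M\ge1$ is any fixed constant, and $C_0$ and $D$ are specified in Theorem \ref{thm:main}.

\begin{assumption}\label{ass}\
\begin{itemize}
\item[i)] The variables $\xi_{ab}$ and $\eps_{ab}$ are mutually independent. Moreover, $n/M\le m\le Mn$, $p\le\pi_{ab}\le Mp$, $\lambda^D/n\le p\le\lambda^{-D}$ and $k\le Mnp$.
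\item[ii)] Each $\eps_{ab}$ has mean zero, variance at least $1/M$, and sub-exponential norm at most $M$.
\item[iii)] $\|\Theta\|_\infty\le\lambda^M$. The matrix $X_-$ has full column rank, and $\max_aH_{aa}$ and $\|h\|^2$ are at most $\lambda^M\ell$. The vector $u_*$ and the rows of $QA$ have norm at most $\lambda^M\sqrt n$.
\item[iv)] $s_r(QA)\ge C_0\nu$ and $s_r(QA)\ge n/(\lambda^{M}\sqrt k)$.
\item[v)] $\|f_0\|^2+\|g_0\|^2\ge\lambda^{-M}\ell$ and $\|f_0\|_4^4+\|g_0\|_4^4\le\lambda^{-D}p\ell^2$.
\item[vi)] The $\hat\pi_{ab}$ are computed from $X$ and the indicators $\xi$ outside row $i$ and column $j$. With probability approaching one, $\max_{a,b}|\hat\pi_{ab}/\pi_{ab}-1|\le\lambda^{-D}(knp)^{-1/2}$.
\item[vii)] $k^2p\le\lambda^{-D}n$.
\end{itemize}
\end{assumption}

\begin{rmk}[Comments about Assumption \ref{ass}]
The first inequality in (iv) is the sample size requirement. Suppose that the rows and columns of $\Theta$ have bounded mean square, so that $\nu^2=O(n/p)$. Suppose also that the factors are strong, in the sense that $s_r(QA)\asymp n/\sqrt r$. Then (iv) holds when $np\ge Cr$ for a large enough constant $C$.

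Condition (iii) is an incoherence condition. The second part of (v) is Lyapunov's condition for the estimator that knows the factors. It follows from (i), (iii) and (iv) when $np/k$ exceeds a large power of $\log n$. When $k\asymp np$, it excludes cases such as $r$ groups of identical columns, in which only a bounded number of observations in row $i$ are relevant to column $j$.

Condition (vi) holds when the propensities are known. Given (i) and (vii), it also holds when their relative errors are uniformly $O_P((nmp)^{-1/2})$. This is the rate for the logistic model of \cite{MNZZ} with a fixed number of bounded covariates. When $k\asymp np$, condition (vii) allows $k$ up to $n^{2/3}$ divided by a power of $\log n$.
\end{rmk}

\subsection{Main Results}

\begin{thm}\label{thm:main}
There are an absolute constant $C_0$ and a constant $D=D(M)$ such that, under Model \eqref{eq:model} and Assumption \ref{ass}, $P(\hat V>0)\to1$ and
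\[
\frac{\hat\Theta_{ij}-\Theta_{ij}}{\sqrt{\hat V}}\ \stackrel{d}{\longrightarrow}\ N(0,1).
\]
With probability approaching one, $\hat V\le\lambda^Ck/(np)$ for a constant $C=C(M)$. If (iii) and (iv) hold with $M$ in place of $\lambda^M$, this improves to $\hat V\le Ck/(np)$.
\end{thm}

The estimator does not use position $(i,j)$, so the conclusion also holds conditionally on whether that entry is observed.

The next theorem concerns the random factor model of \cite{MNZZ} with growing dimensions. The factors are scaled so that the entries of $\Gamma$ remain of order one.

\begin{assumption}\label{ass:factor}\
\begin{itemize}
\item[i)] $\Gamma=r^{-1/2}LF'$, with $r\ge\lambda$ and $d\le Mr$. The vectors $(X_a,L_a)$ are i.i.d., the vectors $F_b$ are i.i.d., and the two families are independent.
\item[ii)] Both kinds of vector have sub-Gaussian norm at most $M$ in every direction, and second moment matrix at least $I/M$. Also $|X_a'\beta_b|\le M$ almost surely, and $P(\|X_1\|^2+\|L_1\|^2\ge k/\lambda)\to1$.
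\item[iii)] Given $(X,L,F)$, parts (i), (ii) and (vi) of Assumption \ref{ass} hold. The probability $\pi_{ab}$ depends only on $X_a$, and the law of $\eps_{ab}$ depends only on $(X_a,L_a,F_b)$.
\end{itemize}
\end{assumption}

\begin{thm}\label{thm:factor}
There are constants $C_1$ and $D$, depending only on $M$, such that the following holds. Under Model \eqref{eq:model} and Assumption \ref{ass:factor}, if $np\ge C_1r$, then
\[
P(\Theta_{ij}\in I_{ij}\mid X,L,F)\ \stackrel{p}{\longrightarrow}\ 1-\alpha ,
\]
and the length of $I_{ij}$ is $O_P(\sqrt{r/(np)})$.
\end{thm}

No interval is shorter in order of magnitude, even if coverage is required only on average over the factors.

\begin{thm}\label{thm:lower}
Let $d=0$ and $\Gamma=r^{-1/2}LF'$, where $L$, $F$ and $\eps$ have independent standard normal entries. Let the entries be observed independently with probability $p\to0$, and let $r\to\infty$ and $m\le Mn$. There is $c=c(M)>0$ such that every data-dependent interval $I$ satisfies
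\[
E|I|\ \ge\ c\,\{P(\Theta_{ij}\in I)-o(1)\}\,\min\{1,\sqrt{r/(np)}\}.
\]
\end{thm}

In this model, therefore, no estimator of $\Theta_{ij}$ is consistent when $np=O(r)$. Intervals whose length is a small fraction of the standard deviation of $\Theta_{ij}$ require $np$ to be a large multiple of $r$.

\begin{rmk}
The following calculation explains the multipliers and is not used in the proofs. Suppose that the entries of $W-A$ are independent and centered, with $E(W_{ab}-A_{ab})^2=\tau$. The quadratic term in the expansion of $K(W)$ then changes the contribution of a singular value $s$ by the relative amount $-(n+m)\tau/s^2$, to leading order. Without multipliers, $\tau\asymp1/p$, and this amount has order $r/(np)$. With multipliers, $E(W_{ab}-A_{ab})^2=-A_{ab}^2$, and it has order $r/n$. Condition (vii) is used only to make this remaining bias negligible for the least favorable fixed matrix.
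\end{rmk}

\begin{rmk}
The error of $\hat\Theta_{ij}$ contains a term that is bilinear in the errors of row $i$ and column $j$; see \eqref{eq:decomp}. It cannot be dropped when $r\asymp np$. Each of the first two sums in \eqref{eq:var} includes its variance, and the third sum removes the duplicate.
\end{rmk}

\section{Rank Estimation}\label{sec:rank}

Let $W^0=(\xi_{ab}Y_{ab}/\hat\pi_{ab})_{a\ne i,b\ne j}$, and let $\hat\nu$ be the largest Euclidean norm of its rows and columns. Define $\hat r$ as the number of singular values of $QW^0$ that exceed $4\hat\nu$.

\begin{thm}\label{thm:rank}
Under the conditions of Theorem \ref{thm:main} or Theorem \ref{thm:factor}, $P(\hat r=r)\to1$. Hence these theorems remain true when $\hat r$ is used in place of $r$.
\end{thm}

\section{Conclusion}\label{sec:conclusion}

For sparsely observed, incoherent matrices with strong factors, asymptotically exact entrywise inference is possible with a bounded number of observations per parameter. It needs neither a consistent pilot estimator nor knowledge of the noise variances, and it accommodates many covariates and covariate-dependent missingness.

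Several questions remain. The constant $C_0$ is not sharp. Inverse probability weighting makes the variance depend on the size of the signal as well as on the noise, so least squares should still be preferred when $r$ and $d$ are small. Finally, we have not treated simultaneous inference, or the dense case in which $p$ is constant and $r\asymp n$.

\appendix

\section{Auxiliary Results}

\subsection{Notations}

Assumption \ref{ass} is in force in Appendices A and B. We write $x\prec y$ if $x\le\lambda^Cy$ for large $n$, where $C$ depends on $M$ but \emph{not} on $D$. Put $\delta=\lambda^{-D}$. We choose $D$ last, so large that each of the finitely many quantities below that are $\prec\sqrt\delta$ tends to zero. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $n^Ce^{-\lambda^5}$.

Put $s=\min\{s_r(QA),\lambda^{M+1}n/\sqrt k\}$. Since $\nu^2=O(\lambda^{2M}n/p)$ and $k\le Mnp$, we still have $s\ge C_0\nu$. We will repeatedly use
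\begin{equation}\label{eq:scales}
n/\ell\prec s^2\prec n/\ell,\qquad \ell\prec p\le\delta,\qquad (ps)^{-2}\prec(np)^{-1}\le\delta .
\end{equation}

We may assume that $|\eps_{ab}|\le\lambda^2$. Indeed, set $\eps_{ab}$ to zero when it exceeds this level in absolute value. On an independent event of probability $n^{-10}$, replace it by the constant that restores the mean to zero. This constant is $o(1)$, the variances change by $o(1)$, and with probability approaching one no entry changes.

Until Step 3 of Appendix B we take $\hat\pi=\pi$. For a single draw of the multipliers, let $Z=W-A$. Its entries are independent and centered. For a number $B\prec1/p$, they satisfy $|Z_{ab}|\le B$ and $E|Z_{ab}|^2\le B$.

We use the following published inequalities, in which $C$ is absolute.
\begin{itemize}
\item[(F1)] Let a real $n\times m$ matrix have independent centered entries bounded by $B$, with row and column sums of variances at most $\sigma^2$. Its spectral norm exceeds $3\sigma+t$ with probability at most $(n+m)e^{-t^2/(CB^2)}$ \cite[Corollary 3.12 and Remark 3.13]{BvH}.
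\item[(F2)] Let independent centered vectors have norms at most $B$ and total second moment at most $\sigma^2$. Their sum has norm at most $C(\sigma\sqrt t+Bt)$ with probability at least $1-2e^{-t}$ \cite{Pinelis}.
\item[(F3)] For martingale differences $d_e$ and $q\ge2$,
\[
\Big\|\sum d_e\Big\|_{L^q}\le Cq\Big(\Big\|\sum E(|d_e|^2\mid\cF_{e-1})\Big\|_{L^{q/2}}^{1/2}+\big\|\max|d_e|\big\|_{L^q}\Big)
\]
\cite{Pinelis}. For nonnegative variables $\chi_e$ and $q\ge1$, $\|\sum E(\chi_e\mid\cF_{e-1})\|_{L^q}\le q\|\sum\chi_e\|_{L^q}$ \cite{Garsia}.
\end{itemize}

Next we describe $K$ by contour integrals. Put
\[
\cS=\begin{pmatrix}0&Q(A+Z)\\(A+Z)'Q&0\end{pmatrix},\qquad \cQ=\diag(Q,I),\qquad G=(z-\cS)^{-1}.
\]
All integrals are over the circle $|z|=s/2$ and are normalized so that $\oint dz/z=1$. At $Z=0$, the matrix $\cS$ is real symmetric, with $2r$ eigenvalues of modulus at least $s$ and all others zero. Hence $\|G\|\le4/s$ on the circle whenever $\|Z\|\le s/4$. For such $Z$ define
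\[
\Pi=I-\oint G\,dz,\qquad \cS^\dagger=-\oint G\,\frac{dz}{z}.
\]
Then $\Pi$ is the spectral projection onto the eigenvalues outside the circle, and it has rank $2r$ by continuity. Moreover,
\[
\Pi'=\Pi=\Pi\cQ=\cS^\dagger\cS,\qquad \cS^\dagger=\Pi\cS^\dagger\Pi,\qquad\|\Pi\|\le3,\qquad\|\cS^\dagger\|\le4/s .
\]
Since $\cS^\dagger=\cS(\cS^\dagger)^2$ and $\cS^2$ is block diagonal, the lower left block of $\cS^\dagger$ is $K(A+Z)$.

Write $G=G_0+G_1$ with $G_1=\Pi G=\Pi G\Pi$. Both parts have norm at most $16/s$ on the circle. The part $G_0$ is holomorphic outside the circle and is $O(1/z)$ at infinity. Therefore, for any matrix $\Delta$,
\begin{equation}\label{eq:vanish}
\oint G_0(\Delta G_0)^q\,dz=0\quad(q\ge1),\qquad \oint G_0(\Delta G_0)^q\,\frac{dz}z=0\quad(q\ge0).
\end{equation}

\subsection{Incoherence of the perturbed projection}

\begin{lem}\label{lem:deloc}
Let $c_0\le1/32$ be a small enough absolute constant, and let $C_0=14/c_0$. Then w.o.p.\ $\|Z\|\le c_0s$ and $\mu:=\max_\alpha\|\Pi e_\alpha\|\prec\sqrt\ell$, where $e_\alpha$ runs over the coordinate vectors.
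\end{lem}

\begin{proof}
We have $E|Z_{ab}|^2\le4EY_{ab}^2/\pi_{ab}$. Also $B\lambda^3=o(\nu)$, because $\nu^2$ is at least of order $n/p$. Applying (F1) to the real and imaginary parts gives $\|Z\|\le14\nu\le c_0s$ w.o.p.

Each index $\alpha$ corresponds to a row or a column. Let $Z^\alpha$ be $Z$ with that row or column set to zero, and mark the corresponding matrices by the superscript $\alpha$. Let $\zeta$ be the deleted vector, padded with zeros. Then $\|Z^\alpha\|\le\|Z\|$ and
\[
\Delta:=\cS-\cS^\alpha=\cQ(e_\alpha\zeta'+\zeta e_\alpha')\cQ,\qquad\|\Delta\|\le\|\zeta\|\le\|Z\| .
\]
In the series $\Pi-\Pi^\alpha=-\sum_{q\ge1}\oint G^\alpha(\Delta G^\alpha)^qdz$, split each resolvent into its two parts. By \eqref{eq:vanish}, every surviving term has a factor $\Pi^\alpha$ next to a factor $\Delta$. The $q$-th integral thus has norm at most $(C/s)^q\|\Delta\|^{q-1}\|\Pi^\alpha\Delta\|$, with $C$ absolute. For small $c_0$, summation gives
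\begin{equation}\label{eq:loo}
\|\Pi-\Pi^\alpha\|\le C\big(\|\Pi^\alpha e_\alpha\|+\|\Pi^\alpha\zeta\|/s\big).
\end{equation}

For the first term, $\|\Pi^\alpha e_\alpha\|\le4\|\cS^\alpha e_\alpha\|/s$. If $\alpha$ is a column $b$, then $\|\cS^\alpha e_\alpha\|=\|QAe_b\|\prec\sqrt n$. If $\alpha$ is a row $a$, then $\|\cS^\alpha e_\alpha\|=\|e_a'QA-e_a'HZ^\alpha\|\prec\sqrt n+s\sqrt\ell$. In both cases $\|\Pi^\alpha e_\alpha\|\prec\sqrt\ell$.

For the second term, $\zeta$ is independent of $Z^\alpha$. We apply (F2) conditionally on $Z^\alpha$, on the event $\|Z^\alpha\|\le c_0s$, where $\|\Pi^\alpha\|_F^2\le18r$. This gives, w.o.p.\ and for all $\alpha$,
\[
\|\Pi^\alpha\zeta\|\prec\sqrt{rB}+B\max_{\alpha'}\|\Pi^\alpha e_{\alpha'}\|\le\sqrt{rB}+B(\mu+\|\Pi-\Pi^\alpha\|).
\]
By \eqref{eq:scales}, $\sqrt{rB}/s\prec\sqrt\ell$ and $B/s\prec\sqrt\delta$. So \eqref{eq:loo} yields $\|\Pi-\Pi^\alpha\|\le\lambda^C\sqrt\ell+\mu/2$. The result follows from $\mu\le\max_\alpha(\|\Pi^\alpha e_\alpha\|+\|\Pi-\Pi^\alpha\|)$.
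\end{proof}

\subsection{Cancellation of the bias}

The next lemma is the central step. Although $K(W)$ need not be close to $K(A)$ in relative spectral norm, it is close in every fixed pair of directions.

\begin{lem}\label{lem:iso}
For nonrandom real vectors $u,w,v$, put
\[
\varphi(Z)=(u-Z'w)'K(A+Z)v,\qquad N=(\|u\|+s\|w\|)\|v\| .
\]
There is a nonrandom real form $\cB(u,w;v)$, determined by $A$ and $Q$, that is linear in $(u,w)$ and in $Qv$, and satisfies $|\cB(u,w;v)|\prec N\ell/s$. With probability at least $1-n^{-10}$,
\[
|\varphi(Z)-\varphi(0)-\cB(u,w;v)|\prec Np^{-1/2}s^{-2}.
\]
\end{lem}

\begin{proof}
By scaling, assume that $\|u\|+s\|w\|=\|v\|=1$. We proceed in four steps.

\textbf{Step 1: reduction to a polynomial.} The function $\varphi$ is holomorphic and bounded by $4/s$ for $\|Z\|\le s/4$. By Cauchy's estimate, its homogeneous Taylor term of degree $q$ is at most $(4/s)(4\|Z\|/s)^q$. Let $\psi$ be the Taylor polynomial of degree $J=\lceil\lambda^2\rceil$. For $\|Z\|\le s/16$, the difference $\varphi-\psi$ and its first partial derivatives are $O(2^{-J})$, which is smaller than any power of $1/n$. For $\|Z\|\le n^3$, the polynomial $\psi$ and its first partial derivatives are at most $e^{C\lambda^3}$. All arguments of $\psi$ below satisfy this last bound. Consequently, the complement of an event that holds w.o.p.\ contributes negligibly to all $L^q$ norms with $q=O(\lambda)$.

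\textbf{Step 2: the mean.} By \eqref{eq:omega}, for every integer $q\ge1$,
\[
EW_{ab}^q=A_{ab}1\{q=1\}=E(\omega_{ab}A_{ab})^q .
\]
The entries are independent, and $\psi$ involves no conjugates. Hence
\[
E\psi(Z)=E\psi(Z^\circ),\qquad Z^\circ=(\omega_{ab}A_{ab}-A_{ab})_{a,b}.
\]
Define $\cB=E\psi(Z^\circ)-\varphi(0)$. It is real because $\omega$ and its conjugate have the same law. It has the stated linearity because $K=KQ$. The linear term of $\psi$ has mean zero at $Z^\circ$. By (F1), $\|Z^\circ\|\prec\sqrt n$ w.o.p., so that $\|Z^\circ\|/s\prec\sqrt\ell$. Summing the terms of degree at least two gives $|\cB|\prec\ell/s$.

\textbf{Step 3: derivatives.} For a position $e=(a,b)$, let $E_e$ be the matrix with a single one at $e$, and let $\partial_e$ be the corresponding partial derivative. Put $\gamma_e=\sup_{|t|\le2B}|\partial_e\psi(Z+tE_e)|$. We claim that, on the event of Lemma \ref{lem:deloc},
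\begin{equation}\label{eq:gamma}
\Big(\sum_e\gamma_e^2\Big)^{1/2}\prec s^{-2},\qquad\max_e\gamma_e\prec\sqrt\ell\,s^{-2}.
\end{equation}
By Step 1, we may replace $\psi$ by $\varphi$ here.

Let $\cE_e=e_ae_b'+e_be_a'$, in the index set of $\cS$. Then $\partial_e^qG/q!=G(\cQ\cE_e\cQ G)^q$. Insert this in the integral for $\cS^\dagger$, split the resolvents, and use \eqref{eq:vanish}. We find that $s^{q+1}\partial_e^q\varphi/q!$ is an integral, of total mass at most $C^q$, of expressions
\begin{equation}\label{eq:word}
\tilde u'R_0\,\cE_eR_1\cdots\cE_eR_q\,v .
\end{equation}
Here $\tilde u$ and $v$ are padded with zeros, $\|\tilde u\|\le1$, and each $R_l$ has norm at most $16$. At least one $R_l$ equals $sG_1$. None of $\tilde u,R_0,\dots,R_q$ depends on $e$. Specifically, if no derivative falls on $Z'w$, then $\tilde u=u-Z'w$ and each $R_l$ is $s\cQ G_0\cQ$ or $sG_1$. If one derivative falls on $Z'w$, then $\tilde u=sw$ and $R_0=I$.

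Expression \eqref{eq:word} is a sum of $2^q$ products. Each product has two outer factors $(R_0'\tilde u)_\alpha$ and $(R_qv)_{\alpha'}$, with $\alpha,\alpha'\in\{a,b\}$, and $q-1$ matrix entries. All these factors are bounded by $16$. By Lemma \ref{lem:deloc}, a factor that comes from $sG_1=s\Pi G\Pi$ is $\prec\sqrt\ell$. So each product is $\prec C^q\sqrt\ell$.

For $q=1$ we have $\{\alpha,\alpha'\}=\{a,b\}$, and the sum over $e$ of the squared products is bounded by a constant. For $q\ge2$, choose one factor that comes from $sG_1$, and an outer factor different from it. The squares of this outer factor sum to $O(n)$ over $e$. The squared products therefore have sum $\prec C^{q}n\ell$.

Expand $\partial_e\varphi(Z+tE_e)$ in powers of $t$ and apply Minkowski's inequality. This gives
\begin{align*}
\max_e\gamma_e&\prec s^{-2}\sqrt\ell\,\sum_{q\ge1}(CB/s)^{q-1},\\
\Big(\sum_e\gamma_e^2\Big)^{1/2}&\prec s^{-2}\Big(1+\sqrt{n\ell}\,\sum_{q\ge2}(CB/s)^{q-1}\Big).
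\end{align*}
Since $B/s\to0$ and $\sqrt{n\ell}\,B/s\prec\ell/p\prec1$, we obtain \eqref{eq:gamma}.

\textbf{Step 4: concentration.} Reveal the entries of $Z$ one at a time, and let $d_e$ be the Doob martingale differences of $\psi(Z)$. Let $Z^{[e]}$ be $Z$ with entry $e$ set to zero. Then $|\psi(Z)-\psi(Z^{[e]})|\le|Z_e|\gamma_e^\circ$, where
\[
\gamma_e^\circ=\sup_{|t|\le B}|\partial_e\psi(Z^{[e]}+tE_e)|\le\gamma_e
\]
is independent of $Z_e$. It follows that
\[
E(|d_e|^2\mid\cF_{e-1})\le B\,E(\gamma_e^2\mid\cF_{e-1}),\qquad|d_e|\le2B\,E\big(\max\nolimits_{e'}\gamma_{e'}\mid\cF_e\big).
\]
Apply (F3), Doob's maximal inequality and \eqref{eq:gamma}, with $q=11\lambda$:
\[
\|\psi(Z)-E\psi(Z)\|_{L^q}\prec(\sqrt B+B\sqrt\ell)\,s^{-2}\prec p^{-1/2}s^{-2}.
\]
Markov's inequality, together with Steps 1 and 2, completes the proof.
\end{proof}

\subsection{A studentized bilinear form}

\begin{lem}\label{lem:clt}
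Let the coordinates of $x\in\RR^{n-1}$ and $y\in\RR^{m-1}$ be mutually independent. Suppose that each coordinate has absolute value and second moment $\prec1/p$, variance at least $c/p$, and squared mean at most $Cp$ times its second moment. Write $\tilde x=x-Ex$ and $\tilde y=y-Ey$. Let $f$, $g$ and $K$ be nonrandom and real, with
\begin{gather}
\ell\prec\|f\|^2+\|g\|^2\prec\ell,\qquad\|f\|_4^4+\|g\|_4^4\prec\delta p\ell^2,\label{eq:fg}\\
\|K\|^2\prec\frac\ell n,\quad\|K\|_F^2\prec\ell^2,\quad\max_{a,b}(\|Ke_a\|^2+\|e_b'K\|^2)\prec\frac{\ell^2}n,\quad\|K\|_\infty^2\prec\frac{\ell^3}n.\label{eq:K}
\end{gather}
Put $U=f'\tilde y+g'\tilde x+\tilde y'K\tilde x$, $V=\var(U)$ and
\[
S_1=\sum_by_b^2(f+K\tilde x)_b^2,\quad S_2=\sum_ax_a^2(g+K'\tilde y)_a^2,\quad S_3=\sum_{a,b}y_b^2x_a^2K_{ba}^2 .
\]
Then $\ell/p\prec V\prec\ell/p$, $U/\sqrt V\stackrel{d}{\to}N(0,1)$ and $(S_1+S_2-S_3)/V\stackrel{p}{\to}1$.
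\end{lem}

\begin{proof}
The three terms of $U$ are uncorrelated. Call their variances $V_1,V_2,V_3$. The bounds on $V=V_1+V_2+V_3$ follow from \eqref{eq:fg} and $V_3\prec\ell^2/p^2$.

Let $\hat f=f+K\tilde x$. All coordinates of $x$ and $y$ have fourth moments $\prec p^{-3}$, so
\begin{equation}\label{eq:fourth}
E\|\hat f\|_4^4\prec\|f\|_4^4+p^{-2}\sum_b\|e_b'K\|^4+p^{-3}\|K\|_4^4
\prec\delta p\ell^2+\frac{\ell^4}{np^2}+\frac{\ell^5}{np^3}\prec\delta p^3V^2 .
\end{equation}
For any diagonal $\Lambda$ with $\|\Lambda\|\prec1/p$, the variance formulas for linear and quadratic forms give
\begin{align}
\var(\hat f'\Lambda\hat f)&\prec p^{-1}\|K'\Lambda f\|^2+p^{-2}\|K'\Lambda K\|_F^2+p^{-3}\sum_a(K'\Lambda K)_{aa}^2\notag\\
&\prec\frac{\ell^2}{np^3}+\frac{\ell^3}{np^4}+\frac{\ell^4}{np^5}\prec\delta V^2.\label{eq:quad}
\end{align}

Now $U=g'\tilde x+\hat f'\tilde y$. Given $x$, the second term is a sum of independent centered variables. Its conditional variance is $V_1+V_3+o_P(V)$ by \eqref{eq:quad}. The conditional fourth moments of its summands add up to $o_P(V^2)$ by \eqref{eq:fourth}. Lyapunov's estimate gives, for each real $t$,
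\[
E\{\exp(\mathrm it\hat f'\tilde y/\sqrt V)\mid x\}=\exp\{-t^2(V_1+V_3)/(2V)\}+o_P(1).
\]
Likewise, $E\exp(\mathrm itg'\tilde x/\sqrt V)=\exp\{-t^2V_2/(2V)\}+o(1)$. This proves normality.

The second moment of each coordinate is $1+O(p)$ times its variance. Thus, up to $O(pV)$, the means of $S_1,S_2,S_3$ are $V_1+V_3$, $V_2+V_3$ and $V_3$. Conditioning on $x$ and using \eqref{eq:fourth} and \eqref{eq:quad} gives $\var(S_1)\prec\delta V^2$. The same bound holds for $S_2$ by symmetry. Finally,
\[
\var(S_3)\prec p^{-5}\Big(\sum_b\|e_b'K\|^4+\sum_a\|Ke_a\|^4\Big)+p^{-6}\|K\|_4^4\prec\frac{\ell^4}{np^5}+\frac{\ell^5}{np^6}\prec\delta V^2 .
\]
The last claim follows from Chebyshev's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $\mathcal M$ be the $\sigma$-field generated by the multipliers and the data outside row $i$ and column $j$. With $\hat\pi=\pi$, the vectors $x$ and $y$ are independent of $\mathcal M$ and have means $\theta_C$ and $\theta_R$. They satisfy the conditions of Lemma \ref{lem:clt}. Put $f=\bar K\theta_C$ and $g=\bar h+\bar K'\theta_R$. Then
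\begin{equation}\label{eq:decomp}
\hat\Theta_{ij}-\Theta_{ij}=\rho+f'\tilde y+g'\tilde x+\tilde y'\bar K\tilde x,\qquad\rho=g'\theta_C-\Theta_{ij},
\end{equation}
and $\hat V=S_1+S_2-S_3$ with $K=\bar K$. Below we apply Lemmas \ref{lem:deloc} and \ref{lem:iso} to each of the $T\le n$ draws, with $O(n)$ choices of $(u,w,v)$. Their conclusions hold simultaneously with probability approaching one, and we work on this event.

\textbf{Step 1: the term $\rho$.} By \eqref{eq:identity}, $\rho$ is the average over the draws of $\re\{\varphi(Z)-\varphi(0)\}$, with $(u,w,v)=(u_*,h,\theta_C)$. For this choice $N\prec n$, so
\begin{equation}\label{eq:rho}
|\rho-\cB(u_*,h;\theta_C)|\prec\frac\ell{\sqrt p}\prec\sqrt{\frac{\delta\ell}p},\qquad
|\cB(u_*,h;\theta_C)|\prec\sqrt n\,\ell^{3/2}=\sqrt{\frac{k^2p}{n}}\sqrt{\frac\ell p}.
\end{equation}
By Assumption \ref{ass}(vii), $|\rho|\prec\sqrt{\delta\ell/p}$. This is the only use of (vii).

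\textbf{Step 2: the conditions of Lemma \ref{lem:clt}.} For each draw, $K(W)$ is a block of $\Pi\cS^\dagger\Pi$, which has rank $2r$. Hence \eqref{eq:K} follows from Lemma \ref{lem:deloc}, and it passes to $\bar K$ by the triangle inequality. The vector $g-h$ is the average of $\re\{K(W)'(u_*-Z'h)\}$. Therefore
\begin{equation}\label{eq:norms}
\|f\|\le\frac{4\|\theta_C\|}s,\qquad\|g\|\le2\|h\|+\frac{4\|u_*\|}s,\qquad\|\bar K\|_F^2\le\frac{32r}{s^2}.
\end{equation}
In particular, $\|f\|^2+\|g\|^2\prec\ell$.

Next apply Lemma \ref{lem:iso} with $w=0$ and $v=\theta_C$, taking for $u$ each coordinate vector and also $f_0$. Let $f_1$ be the vector that represents the linear form $u\mapsto\cB(u,0;\theta_C)$. We obtain $f=f_0+f_1+f_2$, where
\[
\|f_1\|\prec\ell^{3/2},\qquad\|f_2\|_\infty\prec\frac{\ell}{\sqrt{np}},\qquad|f_0'f_2|\prec\frac{\ell\,\|f_0\|}{\sqrt{np}} .
\]
Projecting on $f_0$ shows that $\|f_0\|-\|f\|\prec\sqrt{\delta\ell}$. Moreover,
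\[
\|f\|_4^4\prec\|f_0\|_4^4+\ell^6+\ell^4/(np^2)\prec\delta p\ell^2 .
\]
The same bounds hold for $g$ and $g_0$, by taking $(u,w)=(u_*,h)$ and letting $v$ run over the coordinate vectors and $g_0$. With Assumption \ref{ass}(v), this proves \eqref{eq:fg}.

Apply Lemma \ref{lem:clt} conditionally on $\mathcal M$. Since $\rho^2\prec\delta V$, the limit in Theorem \ref{thm:main} follows for known propensities, and so does $\hat V\prec\ell/p$. Suppose now that (iii) and (iv) hold with $M$ in place of $\lambda^M$. Then all coordinates of $x$ and $y$ have variance $O(1/p)$, and \eqref{eq:norms} gives $V=O(\ell/p+\ell^2/p^2)=O(\ell/p)$.

\textbf{Step 3: estimated propensities.} Put $\eta=\delta(knp)^{-1/2}$ and $\kappa=\eta\sqrt k=\delta(np)^{-1/2}$. The $\hat\pi_{ab}$ are $\mathcal M$-measurable, and we work on the event in (vi). Let $x$ and $y$ now be formed with $\hat\pi$, and let $\tilde x$ and $\tilde y$ be centered given $\mathcal M$. Conditionally on $\mathcal M$, the conditions of Lemma \ref{lem:clt} still hold. The conditional means $\theta_C^*$ and $\theta_R^*$ differ from $\theta_C$ and $\theta_R$ by vectors of norm $\prec\eta\sqrt n$.

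Let $W^*$, $\bar K^*$ and $\bar h^*$ be computed with $\hat\pi$, and keep the unstarred symbols for $\pi$. Each row and column has $O(np)$ observed entries w.o.p. Bounding the spectral norm by the largest absolute row or column sum gives $\|W^*-W\|\prec\eta n\prec\kappa s$. The integral for $\cS^\dagger$ then gives $\|K(W^*)-K(W)\|\prec\kappa/s$. Each such difference has rank $O(r)$, so $\|\bar K^*-\bar K\|_F\prec\kappa\ell$. For $f^*=\bar K^*\theta_C^*$ and $g^*=\bar h^*+\bar K^{*\prime}\theta_R^*$, it follows that
\[
\|f^*-f\|+\|g^*-g\|\prec\kappa\sqrt\ell,\qquad|g^{*\prime}\theta_C^*-g'\theta_C|\prec\kappa\sqrt{n\ell}=\delta\sqrt{\ell/p}.
\]

The decomposition \eqref{eq:decomp} and the formula for $\hat V$ hold with starred quantities. By the last display, the starred version of $\rho$ is $o(\sqrt V)$. Replacing $(f^*,g^*,\bar K^*)$ by $(f,g,\bar K)$ changes $U$ by a variable with conditional second moment $\prec\kappa^2\ell/p$. Each $S_l^{1/2}$ is a seminorm of $(f,g,K)$, so its change has conditional second moment $\prec\kappa^2\ell/p$ as well. All these changes are $o_P(\sqrt V)$. Lemma \ref{lem:clt} applies to $(f,g,\bar K)$ with the new $x$ and $y$, and the proof is complete. \qed

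\section{Proofs of Theorems \ref{thm:factor}--\ref{thm:rank}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:factor}}]
Here $c$ and $C$ depend only on $M$. Bounds are asserted with probability approaching one.

\textbf{Step 1: Assumption \ref{ass}(iii)--(v).} We have $\lambda\le r\asymp k=o(n)$. Standard sub-Gaussian bounds \cite[Theorem 5.39 and Remark 5.40]{Ver} show that all singular values of $(X_-,L_-)$ and of $F_-$ lie in $[c\sqrt n,C\sqrt n]$. Also, all rows of $X$, $L$ and $F$ have norm at most $C\sqrt r$. Consequently
\[
s_r(QA)\ge cn/\sqrt r,\qquad\nu^2\le Cn/p,\qquad\max_aH_{aa}+\|h\|^2\le C\ell,\qquad\|\theta_C\|\le C\sqrt n .
\]
This gives (iv) when $C_1$ is large.

Row $a$ of $QA$ is $r^{-1/2}F_-\{L_a-L_-'X_-(X_-'X_-)^{-1}X_a\}$, which has norm at most $C\sqrt n$. The same formula with $a=i$ gives $u_*$. By the independence of $L$ and $F$, $\|\Theta\|_\infty\le C\sqrt\lambda$. This gives (iii).

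Write $\tilde L=(X,L)$. Then $f_0=F_-(F_-'F_-)^{-1}F_j$ and $g_0=\tilde L_-(\tilde L_-'\tilde L_-)^{-1}\tilde L_i$. Hence
\[
c\ell/\lambda\le\|f_0\|^2+\|g_0\|^2\le C\ell .
\]
The vectors $F_j$ and $\tilde L_i$ are sub-Gaussian and independent of $F_-$ and $\tilde L_-$. So all coordinates of $f_0$ and $g_0$ are at most $C\sqrt{r\lambda}/n$ in absolute value, and
\[
\|f_0\|_4^4+\|g_0\|_4^4\le C\lambda\ell^2/n\le C\lambda^{1-D}p\ell^2 .
\]
Thus (i)--(vi) hold conditionally on $(X,L,F)$, with $M+1$ and $D-2$ in place of $M$ and $D$.

\textbf{Step 2: the bias.} It remains to replace the second bound in \eqref{eq:rho}. Since $Q\theta_C=r^{-1/2}QL_-F_j$, we can write $\cB(u_*,h;\theta_C)=b_*'F_j$, where $b_*$ does not depend on $F_j$. By Lemma \ref{lem:iso},
\[
\|b_*\|\prec\sqrt n\,\sqrt{n/r}\;\ell/s\prec\ell .
\]
As $F_j$ is sub-Gaussian, $|b_*'F_j|\prec\ell\prec\delta\sqrt{\ell/p}$. On an event for $(X,L,F)$ whose probability tends to one, the proof of Theorem \ref{thm:main} therefore applies without (vii). This proves the conditional coverage.

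\textbf{Step 3: the length.} Let $f$, $g$ and $\bar K$ be computed with the true propensities. Then
\[
V\le\frac Cp\sum_b(1+\Gamma_{ib}^2)f_b^2+\frac Cp\sum_a(1+\Gamma_{aj}^2)g_a^2+\frac C{p^2}\sum_{a,b}(1+\Gamma_{ib}^2)(1+\Gamma_{aj}^2)\bar K_{ba}^2 .
\]
The vector $f$ does not depend on $\tilde L_i$, the vector $g$ does not depend on $F_j$, and $\bar K$ depends on neither. Integrating over $\tilde L_i$ bounds $\Gamma_{ib}^2$ by $C\|F_b\|^2/r\le C$, and integrating over $F_j$ does the same for $\Gamma_{aj}^2$. By \eqref{eq:norms}, $\|f\|^2+\|g\|^2\le C\ell$ and $\|\bar K\|_F^2\le C\ell^2$. The conditional Markov inequality gives $V=O_P(\ell/p+\ell^2/p^2)=O_P(r/(np))$. Since $\hat V/V\stackrel p\to1$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Reveal $F$ and all rows of $L$ other than $L_i$. Let $F_S$ consist of the rows $F_b$ with $\xi_{ib}=1$. Given this information and the data, $\Theta_{ij}$ is normal with variance
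\[
\frac1rF_j'\Big(I+\frac1rF_S'F_S\Big)^{-1}F_j\ \ge\ \frac{\|F_j\|^2}{r+\|F_S\|^2}.
\]
With probability approaching one, $\|F_j\|^2\ge r/2$ and $\|F_S\|^2\le C(np+r)$. On that event the conditional density of $\Theta_{ij}$ is at most $C\max\{1,\sqrt{np/r}\}$. Hence $P(\Theta_{ij}\in I)\le o(1)+C\max\{1,\sqrt{np/r}\}\,E|I|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rank}}]
Only Assumption \ref{ass}(i)--(iv) and (vi) are needed. First let $\hat\pi=\pi$. Each squared row or column norm of $W^0$ is a sum of independent terms that are $\prec p^{-2}$. The largest of the means of these sums is $\nu^2$, and $p^{-2}\prec\delta\nu^2$. Bernstein's inequality gives $\hat\nu/\nu\stackrel p\to1$, and (F1) gives $\|W^0-A\|\le(3+o_P(1))\nu$.

Estimating the propensities changes $\hat\nu$ by a factor $1+o_P(1)$. As in Step 3 of Appendix B, it changes $W^0$ by a matrix of norm $\prec\eta n\prec\delta\nu$. Finally, $QA$ has rank $r$ and $s_r(QA)\ge C_0\nu\ge8\nu$. The claim follows from Weyl's inequality.
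\end{proof}

\end{document}
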